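\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{The}{Theorem}
\newtheorem{Pro}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\epf}{\hspace*{\fill}\rule{1.8mm}{2.5mm}\medskip}
\newcommand{\Gb}{\overline{G}}
\newcommand{\Ds}{\mathcal{D}_{\rm s}}
\newcommand{\Da}{\mathcal{D}_{\rm a}}

\begin{document}

\title{\textbf{Global Stability at Every Load for Randomized Load Balancing
Models with Phase-Type Service Times of Order Two}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the supermarket model with Poisson arrivals, FCFS servers, a fixed
number $d\geq2$ of choices, load below one and phase-type (PH) service times.
We first determine the unique fixed point of its differential vector equations
and its doubly exponential tail. We then prove that this point is globally
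stable, for every $d$ and every load below one, when the PH distribution has
order two. This includes the two-stage Erlang distribution, whose hazard rate
increases. The same holds in any order under an explicit bound on the upward
variation of the renewal density. The bound is met by all PH distributions with
decreasing hazard rate and, for $d=2$, by the three-stage Erlang distribution.
In these cases every initial state with finite mean converges to the fixed
point, and does so exponentially fast if it has an exponential moment. Moreover,
any $r$ queues of the stationary $n$-server system are then within $O(r^2/n)$,
in total variation, of independent copies of the fixed point.
\end{abstract}

\section{Introduction}

A dispatcher in a large data center cannot inspect every server before placing
a job. In the supermarket model it inspects $d$ of the $n$ servers and uses the
shortest queue it finds. The usual way to predict performance is to let
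$n\rightarrow\infty$ and compute a fixed point of the limiting equations. To
justify this prediction one must show that the system actually approaches the
fixed point, which is difficult when service times are not exponential.

For exponential service times, Vvedenskaya, Dobrushin and Karpelevich
\cite{VDK} and Mitzenmacher \cite{Mit} found a doubly exponential fixed point
and proved convergence to it, and Luczak and McDiarmid \cite{LM} obtained errors
of order $1/n$ in equilibrium. For PH service times, Theorem 1 of Li, Lui and
Wang \cite{LLW} states that the fixed point, defined there as the long-time
limit, is unique and has a doubly exponential closed form. That formula needs a
correction (Remark \ref{R1}); the appropriate equations appear in Li and Lui
\cite{LL}. For general service times, Aghajani and Ramanan \cite{AR} established
the limit on finite time intervals. Fixed points and their tails were studied by
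Bramson, Lu and Prabhakar \cite{BLP13} and by Agarwal and Ramanan \cite{AgR}.

Bramson, Lu and Prabhakar \cite{BLP10} postulated that stationary queues become
independent and follow the fixed point. In \cite{BLP12} they proved this for
FCFS service when the hazard rate decreases, and for more general service times
when the load is small enough. Van Houdt \cite{VH} proved global attraction for
a class of Coxian distributions which contains the hyper-exponential ones; these
also have decreasing hazard rate. The results valid at all loads use
monotonicity, and \cite{AgR} poses convergence beyond decreasing hazard rate as
an open problem. Liu, Gong and Ying \cite{LGY} treat two-phase Coxian service in
a different regime, in which $d$ grows with $n$.

The purpose of this paper is to prove convergence without monotonicity. Our main
result, Theorem \ref{T2}, covers every PH distribution of order two, for all $d$
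and all loads below one. This is the class proposed in \cite{LLW} for moment
fitting. The theorem also covers PH distributions of any order that satisfy a
condition on the renewal density, among them all those with decreasing hazard
rate. We know of no earlier proof of convergence at all loads, for a fixed
$d\geq2$, even for the two-stage Erlang distribution.

Section 2 sets up the differential vector equations, and Section 3 finds their
fixed point. Section 4 proves convergence to it, and Section 5 deduces error
bounds for $n$ servers. Section 6 works out examples, and Section 7 states what
is left open.

\section{Supermarket Model}

In this section, we give the equations of the model and a moment bound.

Customers arrive in a Poisson stream of rate $n\lambda$. Each samples $d\geq2$
servers uniformly with replacement and joins a shortest sampled queue, breaking
ties uniformly. Service is FCFS. Service times are independent and of phase type
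with representation $(\alpha,T)$ of order $m$. We write $e$ for a column of ones
and $T^0=-Te$, and assume that $\alpha e=1$ and that $Q=T+T^0\alpha$ is
irreducible. Let $v=(-T)^{-1}e$ and $v_*=\max_iv_i$. We choose the time unit so
that the mean service time is $\alpha v=1$, and assume throughout that
$0<\lambda<1$. The survival function, density and renewal density are
\[
\Gb(x)=\alpha e^{Tx}e,\qquad g(x)=\alpha e^{Tx}T^0,\qquad
u(x)=\alpha e^{Qx}T^0 .
\]
Note that $u(\infty)=1$. Constants may depend on $\lambda,d,\alpha,T$, but never
on $n$.

Let the $i$th entry of the row vector $S_k$ be the fraction of servers that have
at least $k$ customers and are in phase $i$. Put $s_k=S_ke$, $s_0=1$ and
$p_k=s_k-s_{k+1}$. Put $P_k=S_k-S_{k+1}$ for $k\geq1$, and $P_0=p_0\alpha$. For
$y\geq1$ let
\[
\|S\|_y=\sum_{k\geq1}y^k|S_k|_1,\qquad \|S\|=\sum_{k\geq1}|S_k|_1 .
\]
The state space is
\[
\Omega=\{S:\ S_1\geq S_2\geq\cdots\geq0,\ s_1\leq1,\ \|S\|<\infty\}.
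\]
An arrival joins a queue of length $k$ with probability $s_k^d-s_{k+1}^d$, and
all such queues are equally likely. Each of them therefore receives customers at
rate
\[
\lambda_k=\Lambda(s_k,s_{k+1})\leq K:=\lambda d,\qquad
\Lambda(a,b)=\lambda\sum_{j=0}^{d-1}a^jb^{d-1-j}.
\]
Thus the state $X(t)\in\Omega$ of the $n$-server system has drift exactly
$F(X(t))$, where
\begin{equation}
F_k(S)=\lambda_{k-1}P_{k-1}+S_kT+S_{k+1}T^0\alpha,\qquad k\geq1. \label{ode}
\end{equation}
The differential vector equations are $S'=F(S)$. Equivalently,
$p_0'=-\lambda_0p_0+P_1T^0$ and
\begin{equation}
P_k'=\lambda_{k-1}P_{k-1}-\lambda_kP_k+P_kT+P_{k+1}T^0\alpha,\qquad k\geq1.
\label{fwd}
\end{equation}
The map $F$ is Lipschitz on $\Omega$ in each of our norms. By (\ref{fwd}), the
map $\Phi(S)=S+\varepsilon F(S)$ preserves $\Omega$ for small $\varepsilon>0$.
Picard iteration of
\[
S(t)=e^{-t/\varepsilon}S(0)+\int_0^t\varepsilon^{-1}e^{-(t-x)/\varepsilon}
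\Phi(S(x))\,dx
\]
gives a unique solution $S(t)=\Psi_tS(0)$ in $\Omega$. It also shows that
$\Psi_t$ preserves every closed convex subset of $\Omega$ that $\Phi$ preserves.

For $z>1$ and $k\geq1$ let $U_k=z^{k-1}(e+(z-1)v)$. Then
\begin{equation}
\alpha U_k=z^k,\qquad TU_k+z^{k-1}T^0=-(z-1)z^{k-1}e. \label{U}
\end{equation}
The affine function $V_z(S)=p_0+\sum_{k\geq1}P_kU_k$ is bounded above and below
by positive multiples of $1+\|S\|_z$. Let $\dot V_z$ be its derivative along
$F$, and let $\Omega_{z,R}=\{S\in\Omega:V_z(S)\leq R\}$. We call $z>1$
\emph{small} if $\lambda(1+(z-1)v_*)<1$.

We shall use the following standard fact \cite{GZ}. If a stationary Markov chain
has bounded rates and generator $\mathcal G$, and $\mathcal GV\leq W_2-W_1$ with
$V,W_1,W_2\geq0$, then $EW_1\leq EW_2$.

\begin{Lem}\label{L1}
For small $z$ there are $c,R_z>0$ such that $\dot V_z\leq c(R_z-V_z)$ wherever
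$V_z$ is finite. For $R\geq R_z$, the set $\Omega_{z,R}$ is invariant under
$\Psi_t$ and contains a zero of $F$. The $n$-server chain is positive recurrent,
and $EV_z(X)\leq R_z$ in equilibrium.
\end{Lem}

\pf By (\ref{U}), services contribute $-(z-1)\sum_{k\geq1}p_kz^{k-1}$ to
$\dot V_z$. Arrivals contribute at most
\[
(z-1)\lambda(1+(z-1)v_*)\sum_{k\geq0}(s_k^d-s_{k+1}^d)z^{k-1}.
\]
The last sum is at most $\sum_{k\geq0}p_kz^{k-1}$, because $s_k^d\leq s_k$. This
proves the drift inequality. Hence $\Phi$ preserves the compact convex set
$\Omega_{z,R}$ when $\varepsilon$ is small, and has a fixed point there by
Schauder's theorem. Finally, the $n$-server chain is irreducible and
$\mathcal GV_z=\dot V_z$. Foster's criterion and the fact above give the last
claim. \epf

\section{A Matrix-Analytic Solution}

In this section, we identify the fixed point for an arbitrary PH distribution.

Let $\pi\in\Omega$ satisfy $F(\pi)=0$, and put $\sigma_k=\pi_ke$ and
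$\sigma_0=1$. Multiplying (\ref{ode}) by $e$ and summing over the levels from
$k$ upwards, we get
\begin{equation}
\pi_kT^0=\lambda\sigma_{k-1}^d,\qquad k\geq1. \label{flow}
\end{equation}
In particular every $\sigma_k$ is positive. Substituting (\ref{flow}) into
(\ref{ode}) gives
\begin{equation}
\pi_1=\lambda\alpha(-T)^{-1},\qquad\pi_{k+1}=\Pi_k(\sigma_{k+1}), \label{rec}
\end{equation}
where
\[
\Pi_k(s)=\big(\Lambda(\sigma_k,s)\pi_k+\lambda s^d\alpha\big)
\big(\Lambda(\sigma_k,s)I-T\big)^{-1}.
\]
The Laplace transform of a PH distribution has a unique pole $-\eta$ of maximal
real part \cite{OC}. By partial fractions, $g(x)/\Gb(x)\rightarrow\eta$ as
$x\rightarrow\infty$.

\begin{The}\label{T1}
There is exactly one fixed point $\pi\in\Omega$. It is given by (\ref{rec}),
where $\sigma_{k+1}$ is the only root in $[0,\sigma_k]$ of
$\Pi_k(s)T^0=\lambda\sigma_k^d$. For some $q\in(0,1)$,
\[
\sigma_k\sim(\eta/\lambda)^{1/(d-1)}\,q^{d^k}\qquad(k\rightarrow\infty).
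\]
\end{The}

\pf Existence follows from Lemma \ref{L1}. We show by induction that
$\pi_k=\int_0^\infty r_k(x)\alpha e^{Tx}dx$, with $r_k$ bounded and
nondecreasing and $r_k(0)\geq\lambda\sigma_k^d$. For $k=1$ take $r_1=\lambda$.
Given $r_k$ and $s\in[0,\sigma_k]$, write $\Lambda=\Lambda(\sigma_k,s)$. Then
$\Pi_k(s)=\int_0^\infty r(x;s)\alpha e^{Tx}dx$, where
\[
r(x;s)=\lambda s^de^{-\Lambda x}+\int_0^x\Lambda e^{-\Lambda t}r_k(x-t)\,dt
=E\,\widetilde r(x-\mathcal E/\Lambda).
\]
Here $\mathcal E$ is a unit exponential variable, and $\widetilde r$ is the
nondecreasing function equal to $\lambda s^d$ on $(-\infty,0)$ and to $r_k$ on
$[0,\infty)$. So $r(x;s)$ is nondecreasing in $x$, and
$r_{k+1}=r(\cdot\,;\sigma_{k+1})$ continues the induction. Also $r(x;s)$ is
strictly increasing in $s$, and hence so is $\Pi_k(s)T^0=\int r(x;s)g(x)dx$.
With (\ref{flow}), this proves uniqueness.

Let $c=d\max_iT_i^0$. By (\ref{flow}),
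$\Lambda(\sigma_k,\sigma_{k+1})\sigma_k\leq d\lambda\sigma_k^d\leq
c\sigma_{k+1}$. Thus
\[
\frac{r_{k+1}(x)}{\sigma_{k+1}}\leq\lambda\sigma_{k+1}^{d-1}
+c\int_0^x\frac{r_k(t)}{\sigma_k}\,dt .
\]
The numbers $N_k=\sup_xe^{-2cx}r_k(x)/\sigma_k$ therefore satisfy
$N_{k+1}\leq\lambda\sigma_{k+1}^{d-1}+N_k/2$, and tend to zero. So the
probability densities $r_k\Gb/\sigma_k$ give vanishing mass to bounded
intervals. Integrating the bounded function $g/\Gb$ against them yields
$\lambda\sigma_{k-1}^d/\sigma_k\rightarrow\eta$.

For $\ell_k=\log[(\lambda/\eta)^{1/(d-1)}\sigma_k]$ this reads
$\ell_{k+1}=d\ell_k+o(1)$. Summing the increments of $d^{-k}\ell_k$ gives
$\ell_k=d^k\log q+o(1)$ for some $q>0$. Since $\sigma_k\rightarrow0$, we have
$q<1$. \epf

\begin{Rem}\label{R1}
In \cite{LLW} the arrival term uses the entrywise power $S_k^{\odot d}$, which
counts only samples whose $d$ servers are in the same phase. The formula obtained
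there gives $\pi_2T^0=\vartheta\lambda^{d+1}$, where
$\vartheta=\omega^{\odot d}e$ and $\omega=\alpha(-T)^{-1}$. For $m\geq2$ we have
$\vartheta<1$, which contradicts (\ref{flow}). Theorem \ref{T1} replaces that
formula. It is close to earlier work: \cite{LL} computes the fixed point by
matrix-analytic methods, the functions $r_k$ are those of \cite{AgR}, where
existence is proved and also uniqueness for $d=2$, and \cite{BLP13} finds the
growth rate of $\log\log(1/\sigma_k)$.
\end{Rem}

\section{Exponential convergence to the fixed point}

In this section, we prove the main result. We assume one of two conditions:
\begin{itemize}
\item[(A)] $m\leq2$;
\item[(B)] $\displaystyle J:=\int_0^\infty(1-e^{-\lambda dx})\,[u'(x)]^+\,
{\rm d}x<\frac12$.
\end{itemize}
Condition (B) holds for all $d$ and $\lambda$ if the total upward variation of
$u$ is at most $1/2$.

\begin{The}\label{T2}
Let $d\geq2$ and $0<\lambda<1$, and assume (A) or (B).

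(i) There is $C$ such that
$\|\Psi_tS-\Psi_t\widetilde S\|\leq C\|S-\widetilde S\|$ for all
$S,\widetilde S\in\Omega$ and $t\geq0$. Moreover $\|\Psi_tS-\pi\|\rightarrow0$
for every $S\in\Omega$.

(ii) There is $y_0>1$ with the following property. For small $z$, $R\geq R_z$
and $1<y\leq\min(y_0,z)$, there are $C,\delta>0$ such that
\[
\|\Psi_tS-\pi\|_y\leq Ce^{-\delta t}\|S-\pi\|_y,\qquad
S\in\Omega_{z,R},\ t\geq0.
\]
\end{The}

Every state with an exponential moment lies in some such $\Omega_{z,R}$.

To prove the theorem we linearize (\ref{ode}) and pass to the adjoint equation.
On the levels $k\geq2$ this is the backward equation of a Markov chain, whatever
the service distribution. The maximum principle can fail only at level one.
Proposition \ref{P1} controls that level, and Proposition \ref{P2} turns this
control into stability.

Define $\kappa_k=Ks_k^{d-1}$ and the nonnegative row vectors
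\[
\beta_k=\partial_1\Lambda(s_k,s_{k+1})P_k\quad(k\geq1),\qquad
\gamma_k=\partial_2\Lambda(s_{k-1},s_k)P_{k-1}\quad(k\geq2).
\]
Differentiating $(a-b)\Lambda(a,b)=\lambda(a^d-b^d)$ shows that
\begin{equation}
\lambda_k,\kappa_k\in[0,K],\quad\beta_k,\gamma_k\geq0,\quad
\beta_ke=\kappa_k-\lambda_k,\quad\gamma_ke=\lambda_{k-1}-\kappa_k. \label{adm}
\end{equation}
In the direction $\Delta$, the arrival term of $F_1$ has derivative
$-\kappa_1(\Delta_1e)\alpha$. For $k\geq2$, that of $F_k$ has derivative
\[
\lambda_{k-1}(\Delta_{k-1}-\Delta_k)+(\Delta_{k-1}e)\beta_{k-1}
+(\Delta_ke)\gamma_k .
\]
So the derivative of $F$ at $S$ is $\Delta\mapsto\Delta L$, where the block
tridiagonal matrix $L=L[S]$ acts on sequences of column vectors by
\begin{align}
(Lf)_1&=Tf_1+\lambda_1f_2+(\beta_1f_2-\kappa_1\alpha f_1)e, \label{La}\\
(Lf)_k&=Tf_k+T^0\alpha f_{k-1}+\lambda_kf_{k+1}-\lambda_{k-1}f_k
+(\beta_kf_{k+1}+\gamma_kf_k)e,\quad k\geq2. \label{Lb}
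\end{align}

We call any matrix of this form \emph{admissible} if its coefficients satisfy
(\ref{adm}). Admissible matrices form a convex set. Their rows at levels
$k\geq2$ have nonnegative off-diagonal entries and sum to zero. Let $\mathcal C$
be the closed convex cone generated by $\{\alpha e^{Tx}:x\geq0\}$. The
\emph{defect} of $L$ is the supremum of the distances of the $\beta_k$ and
$\gamma_k$ from $\mathcal C$.

An \emph{ancient solution} is a bounded, coordinatewise Lipschitz function
$f(t)$, $t\leq0$, with two properties. First, $f'=L(t)f$ almost everywhere, for
some measurable admissible $L(t)$ of defect zero. Second,
\[
|\alpha f_1(t)|\leq1,\qquad|f_k(t)|_\infty\leq1\quad(k\geq2,\ t\leq0).
\]
Put $a_k=\alpha f_k$ and $H_k=f_1+\cdots+f_k$. Summing (\ref{La}) and
(\ref{Lb}) gives
\begin{equation}
H_k'=QH_k-a_kT^0+\lambda_k(H_{k+1}-H_k)+c_k(t)e \label{H}
\end{equation}
for some scalars $c_k(t)$. All terms involving $\beta$, $\gamma$ and $\kappa$
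are now multiples of $e$, and this leads to the next bound.

\begin{Lem}\label{L2}
For an ancient solution and a row vector $\nu$ with $\nu e=0$,
\[
|\nu H_k(t)|\leq\int_0^\infty|\nu e^{Qx}T^0|\,dx,\qquad k\geq1,\ t\leq0.
\]
\end{Lem}

\pf Consider a pure birth process which starts at $k$ and has rates
$\lambda_j(t-x)$ at time $x$. Let $(\mu_j(x))_j$ be its law. By (\ref{H}),
\[
\frac{d}{dx}\sum_j\mu_j(x)\,\nu e^{Qx}H_j(t-x)
=\nu e^{Qx}T^0\sum_j\mu_j(x)a_j(t-x).
\]
We have $|H_j|_\infty\leq Cj$, and the birth process is dominated by $k$ plus a
Poisson process of rate $K$. This justifies the differentiation. As
$\nu e^{Qx}$ decays exponentially, it also shows that the sum on the left tends
to zero. Integrate over $x\geq0$ and use $|a_j|\leq1$. \epf

We also need a formula for $a_1$. Write (\ref{La}) as
\[
f_1'=(T-\kappa_1I)f_1+\lambda_1f_2+(\beta_1f_2)e+\kappa_1(f_1-a_1e).
\]
Let $\tau\in(0,\infty]$ be a random time with
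$P(\tau>x)=\exp(-\int_{-x}^0\kappa_1(t)dt)$. Variation of constants gives
\begin{equation}
a_1(0)=E\big[\Gb(\tau)\,\phi_\tau f_2(-\tau)+\nu_\tau f_1(-\tau);\
\tau<\infty\big], \label{bd}
\end{equation}
where
\[
\nu_x=\alpha e^{Tx}-\Gb(x)\alpha,\qquad
\phi_x=\frac{\lambda_1(-x)\,\alpha e^{Tx}/\Gb(x)+\beta_1(-x)}{\kappa_1(-x)} .
\]
Note that $\nu_xe=0$, and that $\phi_x$ is a probability vector in $\mathcal C$
whenever $\kappa_1(-x)>0$.

\begin{Pro}\label{P1}
Under (A) or (B), every ancient solution has $|a_1(0)|<1$.
\end{Pro}

Since $-f$ is also an ancient solution, it suffices to show that $a_1(0)<1$.

\medskip
\noindent\textbf{Proof under (B):} We have $\nu_0=0$ and
$\frac{d}{dx}\nu_x=\nu_xQ+\Gb(x)\alpha Q$. Hence
\[
\nu_xe^{Qr}T^0=\int_0^x\Gb(t)\,u'(x-t+r)\,dt .
\]
Let $\Theta(x)=\int_x^\infty[u']^+$, so that
$\int_x^\infty|u'|=u(x)-1+2\Theta(x)$. Conditioning on the last renewal before
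$x$ gives $\Gb(x)+\int_0^x\Gb(t)u(x-t)dt=1$. By Lemma \ref{L2} with $k=1$, the
expression averaged in (\ref{bd}) is therefore at most
\[
1-\int_0^\tau\Gb(t)\big(1-2\Theta(\tau-t)\big)dt .
\]
This bound equals zero at $\tau=\infty$, so it applies there too. Given
$\tau>t$, the variable $\tau-t$ is stochastically at least $\mathcal E/K$. The
function $\Theta$ is nonincreasing and $E\Theta(\mathcal E/K)=J$. Thus
\[
a_1(0)\leq1-(1-2J)\int_0^\infty\Gb(t)e^{-Kt}dt<1 .
\]
\epf

\noindent\textbf{Proof under (A):} Let $h=\alpha T^0=u(0)$. For $m\leq2$ the
function $u$ is monotone, so (B) holds if $h\geq1/2$. Assume from now on that
$m=2$ and $h<1/2$. We shall show that the two terms in (\ref{bd}) cannot both be
close to their separate upper bounds.

The eigenvalues $0<\eta\leq\xi$ of $-T$ are real. Multiply
$(T+\xi I)(T+\eta I)=0$ by $\alpha(-T)^{-1}$ on the left and by $e$ on the
right. This gives $\theta:=\xi\eta=\xi+\eta-h$, that is,
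\begin{equation}
(\xi-1)(\eta-1)=1-h,\qquad\xi-h=\eta(\xi-1),\qquad\eta-h=\xi(\eta-1).
\label{par}
\end{equation}
With $\chi(x)=\int_0^xe^{-\xi t-\eta(x-t)}dt$ we have
\[
\alpha e^{Tx}=e^{-\xi x}\alpha+\chi(x)\alpha(T+\xi I),\qquad
\Gb(x)=e^{-\xi x}+(\xi-h)\chi(x).
\]
Since $e^{\xi x}\chi(x)\geq x$ and $\Gb>0$, we get $\xi\geq h$. Then (\ref{par})
gives $\xi>1$ and $1<\eta\leq2$. The vector
\[
\widehat\alpha=\frac{\alpha(T+\xi I)}{\xi-h}
=\lim_{x\rightarrow\infty}\frac{\alpha e^{Tx}}{\Gb(x)}
\]
is a probability vector, and every probability vector in $\mathcal C$ is a
convex combination of $\alpha$ and $\widehat\alpha$. Furthermore
\[
\alpha T=-\xi\alpha+(\xi-h)\widehat\alpha,\qquad
\widehat\alpha T=-\eta\widehat\alpha,\qquad
(\alpha-\widehat\alpha)Q=-\theta(\alpha-\widehat\alpha).
\]
Let $Y_k=\theta(\alpha-\widehat\alpha)H_k/(\eta-h)$. Lemma \ref{L2} gives
$|Y_k|\leq1$. So the following functions take values in $[0,1]$:
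\[
A_k=\frac{1-a_k}{2},\quad Z_k=\frac{1-Y_k}{2}\quad(k\geq1),\qquad
B_k=\frac{1-\widehat\alpha f_k}{2}\quad(k\geq2).
\]

We split each time derivative into a service part $\Ds$ and an arrival part
$\Da$, and extend both to functions of these variables by the chain rule. By
(\ref{Lb}) and (\ref{H}),
\begin{align*}
\Ds A_k&=hA_{k-1}+(\xi-h)B_k-\xi A_k,\qquad
\Ds B_k=\eta(A_{k-1}-B_k)&&(k\geq2),\\
\Ds Z_k&=\theta(A_k-Z_k),\qquad\Da Z_k=\lambda_k(Z_{k+1}-Z_k)&&(k\geq1).
\end{align*}
Also $\Ds A_1=-\alpha Tf_1/2$. With $a_0=Y_0=0$, (\ref{par}) gives for all
$k\geq1$
\begin{equation}
\Ds A_k=\tfrac12\big[h(a_k-a_{k-1})+(1-h)(Y_k-Y_{k-1})\big]\leq1. \label{sA}
\end{equation}
For $W=A$ or $W=B$,
\begin{equation}
\Da W_k=\lambda_k(W_{k+1}-W_k)+(\kappa_k-\lambda_k)(\widehat M_k-W_k)
+(\lambda_{k-1}-\kappa_k)(M_k-W_k). \label{arr}
\end{equation}
Here $\widehat M_k$ is a convex combination of $A_{k+1}$ and $B_{k+1}$, and
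$M_k$ is a convex combination of $A_k$ and $B_k$. Neither depends on the choice
of $W$. Formula (\ref{arr}) also holds for $A_1$, without its last term.

We use the following principle repeatedly. Take a uniformly bounded family of
Lipschitz functions $\Gamma$ on $(-\infty,0]$, and let $\Gamma^*$ be the
supremum of their positive parts over the family and over time. Suppose that
each member satisfies
\begin{equation}
\Ds\Gamma\leq-\Gamma,\qquad\Da\Gamma\leq K(\Gamma^*-\Gamma)\qquad
\text{a.e. on }\{\Gamma>0\}. \label{mp}
\end{equation}
Then $\Gamma^*=0$. Indeed, $e^{(K+1)t}[\Gamma-K\Gamma^*/(K+1)]^+$ is
nonincreasing and tends to zero as $t\rightarrow-\infty$. So it vanishes, and
$\Gamma^*\leq K\Gamma^*/(K+1)$.

\medskip
\emph{Step 1: $A_k^2\leq2B_k$ and $B_k^2\leq2A_k$ for $k\geq2$.}

The functions $A^2-2B$ and $B^2-2A$ are convex, and nonpositive on the diagonal
of $[0,1]^2$. By (\ref{arr}), arrivals move $(A_k,B_k)$ towards
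$(A_{k+1},B_{k+1})$ and towards two diagonal points, at total rate at most $K$.
Convexity gives the second inequality of (\ref{mp}) for each of the two
families.

If $\Gamma=A_k^2-2B_k>0$, then $2B_k\leq A_k$, and
\begin{align*}
\Ds\Gamma&=2(hA_k-\eta)A_{k-1}+2(\xi-h)A_kB_k-2\xi A_k^2+2\eta B_k\\
&\leq-\xi A_k^2+2\eta B_k\leq-\eta\Gamma .
\end{align*}
For $\Gamma=B_k^2-2A_k$ we use $(\eta B_k-h)A_{k-1}\leq(\eta-h)B_k$ to get
\begin{align*}
\Ds\Gamma&=2(\eta B_k-h)A_{k-1}-2\eta B_k^2-2(\xi-h)B_k+2\xi A_k\\
&\leq-2(\xi-\eta)B_k-2\eta B_k^2+2\xi A_k
\leq-2\xi B_k^2+2\xi A_k\leq-\xi\Gamma .
\end{align*}
So (\ref{mp}) holds in both cases.

\medskip
\emph{Step 2: $A_k\leq\frac12+4B_{k+1}$ for $k\geq1$, and
$B_k\leq\frac12+4B_{k+1}$ for $k\geq2$.}

Take all the functions $\Gamma=W_k-\frac12-4B_{k+1}$ as one family, and suppose
that $\Gamma>0$. Then $B_{k+1}<1/8$, so $A_{k+1}\leq1/2$ by Step 1. Hence
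(\ref{arr}) gives
\[
\Da W_k\leq\kappa_k(\tfrac12-W_k)+K(\Gamma^*-\Gamma),\qquad
\Da B_{k+1}\geq-\lambda_kB_{k+1}\geq-\kappa_kB_{k+1}.
\]
Thus $\Da\Gamma\leq-\kappa_k\Gamma+K(\Gamma^*-\Gamma)$. If $W=A$, then by
(\ref{sA})
\[
\Ds\Gamma\leq1-4\eta(A_k-B_{k+1})\leq1-4\eta(\tfrac12+\Gamma)\leq-\Gamma .
\]
If $W=B$, then $B_k>1/2$, so $A_k\geq1/8$ by Step 1, and
\[
\Ds\Gamma=\eta(A_{k-1}-4A_k-\tfrac12-\Gamma)\leq-\eta\Gamma .
\]
Again (\ref{mp}) holds.

\medskip
\emph{Step 3: $Z_k\leq\frac12+8W_j$ for $W\in\{A,B\}$, $j\in\{k,k+1\}$ and
$j\geq2$.}

Take all the functions $\Gamma=Z_k-\frac12-8W_j$ as one family. If $j=k$, pair
$\Da Z_k$ with the first term of (\ref{arr}). If $j=k+1$, the three rates in
$\Da W_{k+1}$ add up to $\lambda_k$, and we divide $\Da Z_k$ among them. In both
cases $\Da\Gamma$ is a sum of terms $c(\widetilde\Gamma-\Gamma)$, where
$\widetilde\Gamma$ is a convex combination of members of the family and the
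rates $c\geq0$ add up to at most $K$. This is the second inequality of
(\ref{mp}). Next,
\[
\Ds\Gamma=-\theta\Gamma+\theta(A_k-\tfrac12)-8(\theta W_j+\Ds W_j),
\]
and for both choices of $W$,
\[
\theta W_j+\Ds W_j\geq(\xi-h)B_j+hA_{j-1}.
\]
Let $x=[A_k-\frac12]^+$. If $j=k+1$, the right side is at least
$(\xi-h)x/4+hx$ by Step 2. If $j=k$, it is at least $(\xi-h)x$, because
$B_k\geq A_k^2/2\geq x$. Either way it is at least $\xi x/4\geq\theta x/8$. So
$\Ds\Gamma\leq-\theta\Gamma$, and (\ref{mp}) holds.

\medskip
\emph{Step 4: conclusion.}

Step 3 with $k=1$ says that
\begin{equation}
\phi f_2-Y_1/8\leq1\quad\text{for every probability vector }\phi\in\mathcal C.
\label{har}
\end{equation}
We have $\nu_x=-(\xi-h)\chi(x)(\alpha-\widehat\alpha)$. Hence
$\nu_xf_1=-D(x)Y_1$, where $D=(1-h)\chi\geq0$. Multiplying $\nu_x$ by $v$ shows
that $D(x)=\Gb(x)-\int_x^\infty\Gb$. From (\ref{har}), $\phi f_2\leq1$ and
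$|Y_1|\leq1$ we obtain
\[
\Gb\,\phi f_2-DY_1\leq\Gb+[D-\Gb/8]^+=\max(\Gb,\psi),\qquad
\psi(x):=\frac{15}{8}\Gb(x)-\int_x^\infty\Gb .
\]
As $\Gb(x)<1$ for $x>0$, it remains by (\ref{bd}) to show that $\psi<1$.

Let $\varrho=g/\Gb$ be the hazard rate. Then $\psi(0)=7/8$ and
$\psi'=\Gb(1-\frac{15}{8}\varrho)$. Since $\Gb''+(\xi+\eta)\Gb'+\xi\eta\Gb=0$,
we have $\varrho'=(\xi-\varrho)(\eta-\varrho)$ with $\varrho(0)=h$. So $\varrho$
is increasing. While $\varrho\leq8/15$, the Cauchy--Schwarz inequality and
(\ref{par}) give
\[
\varrho'\geq(\xi-1+\tfrac7{15})(\eta-1+\tfrac7{15})
\geq(\sqrt{1-h}+\tfrac7{15})^2\geq(\tfrac{22}{15}-h)^2 .
\]
Using $\varrho$ as the variable of integration, we conclude that
\[
\psi\leq\frac78+\int_0^\infty\Big[1-\frac{15}{8}\varrho(x)\Big]^+dx
\leq\frac78+\frac{15}{16}\Big(\frac{8/15-h}{22/15-h}\Big)^2
\leq\frac78+\frac{15}{121}<1 .
\]
\epf

\begin{Pro}\label{P2}
Assume (A) or (B). There are $\varepsilon_0>0$, $y_0>1$ and $C$ with the
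following property. Let $L(t)$, $t\geq0$, be continuous and admissible with
defect at most $\varepsilon_0$, and let $\Delta'=\Delta L(t)$. Then
$\|\Delta(t)\|\leq C\|\Delta(0)\|$.

Suppose in addition that $\lambda_k(t)\leq1/(6v_*)$ for all $k\geq k_0$ and
$t\geq0$. Then for $1<y\leq y_0$ we have
$\|\Delta(t)\|_y\leq C'e^{-\delta t}\|\Delta(0)\|_y$, where $C',\delta>0$ depend
only on $y$, $k_0$ and the model.
\end{Pro}

\pf Let $C_1=1+2Kv_*$, and define
\[
N_1(f)=\max\{|\alpha f_1|,\ |f_1|_\infty/C_1\},\qquad
N(f)=\max\{N_1(f),\ \sup_{k\geq2}|f_k|_\infty\}.
\]
An ancient solution has $|f_1'-Tf_1|_\infty\leq2K$, and hence
$|f_1|_\infty\leq2Kv_*$. By Proposition \ref{P1}, it has $N_1(f(0))<1$.

\medskip
\emph{Step 1: a uniform estimate at level one.} We claim that there are
$\varepsilon_0\in(0,1)$ and $t_0$ such that
\begin{equation}
N(\varphi)\leq1\text{ and }|\varphi'-L\varphi|_\infty\leq\varepsilon_0
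\text{ on }[-t_0,0]\ \Longrightarrow\ N_1(\varphi(0))\leq1-\varepsilon_0,
\label{rob}
\end{equation}
for all measurable admissible $L(t)$ of defect at most $\varepsilon_0$.

If not, take a counterexample $(\varphi^j,L^j)$ with $\varepsilon_0=1/j$ and
$t_0=j$ for each $j\geq2$. The coordinates of $\varphi^j$ are uniformly bounded
and uniformly Lipschitz. Along a diagonal subsequence they converge locally
uniformly to those of a function $f$, and each coefficient of $L^j$ converges
weak-$*$ in $L^\infty$ on bounded intervals. The constraints (\ref{adm}) and the
bounds on the defect are closed and convex. So the limit $L(t)$ is admissible
with defect zero for almost every $t$. Each coordinate equation has finitely
many terms, and its integrated form passes to the limit. Thus $f$ is an ancient
solution with $N_1(f(0))=1$, a contradiction.

\medskip
\emph{Step 2: weighted bounds.} Let $\delta\geq0$, and let $w=(w_k)$ be positive
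column vectors such that
\begin{equation}
w_1\text{ is a multiple of }e,\qquad(L(t)w)_k\leq-\delta w_k\quad
(k\geq2,\ t\geq0). \label{w}
\end{equation}
Suppose also that $\delta\leq\varepsilon_1$, and that the ratio of any two
entries of $w$ in equal or adjacent levels is within $\varepsilon_1$ of one.
Here $\varepsilon_1>0$ will depend only on the model.

Fix $t$ and solve $f'(x)=L(t-x)f(x)$ on $[0,t]$. Put
$\varphi(x)=e^{\delta x}f(x)/w$, with entrywise division, and assume that
$\varphi(0)$ is bounded. Then $\varphi'=\widetilde L\varphi$, where
\[
\widetilde L={\rm diag}(w)^{-1}L\,{\rm diag}(w)+\delta I .
\]
For small $\varepsilon_1$ we have
$|(\widetilde L-L)\varphi|_\infty\leq\varepsilon_0N(\varphi)$.

Let $M=\sup_{x\leq t}N(\varphi(x))$. For $x\leq t_0$, Gronwall's inequality
gives $N(\varphi(x))\leq C_0N(\varphi(0))$ with $C_0\geq1$. For $x\geq t_0$,
(\ref{rob}) gives $N_1(\varphi(x))\leq(1-\varepsilon_0)M$. By (\ref{w}), the
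rows of $\widetilde L$ at levels $k\geq2$ have nonnegative off-diagonal entries
and nonpositive sums, and they involve $\varphi_1$ only through
$\alpha\varphi_1$. The maximum principle gives
\[
\sup_{k\geq2}|\varphi_k(x)|_\infty\leq
\max\{N(\varphi(0)),\ \sup_{x'\leq x}|\alpha\varphi_1(x')|\}.
\]
Therefore $M\leq\max\{C_0N(\varphi(0)),(1-\varepsilon_0)M\}$, and so
$M\leq C_0N(\varphi(0))$.

The pairing $\sum_k\Delta_k(t-x)f_k(x)$ does not depend on $x$. Choosing the
entries of $\varphi(0)$ to be the signs of those of $\Delta(t)$, we obtain, with
entrywise absolute values,
\begin{equation}
\sum_k|\Delta_k(t)|\,w_k\leq C_0C_1e^{-\delta t}\sum_k|\Delta_k(0)|\,w_k .
\label{dual}
\end{equation}
The choice $w_k=e$, $\delta=0$ proves the first assertion.

\medskip
\emph{Step 3: construction of a weight.} Let $1<y\leq2$, and take $U$ from
(\ref{U}) with $z=y$. The entries of $U_k$ and $U_{k+1}$ lie in an interval of
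length at most $3v_*(y-1)y^{k-1}$. Hence, for $k\geq2$,
\[
(LU)_k\leq(y-1)y^{k-1}(3v_*\lambda_{k-1}-1)e .
\]
For $k>k_0$ this is at most $-\frac12(y-1)y^{k-1}e$.

To handle the other levels, let $b=((K+1)I-T)^{-1}T^0$. Its entries are Laplace
transforms of residual service times, so they lie in $(0,1)$. Put
$\widehat U_k=(\alpha b)^{k-1}b$. Since $Tb+T^0=(K+1)b$, we have
$(L\widehat U)_k\geq\widehat U_k$ for $k\geq2$. So for a large $c=c(y,k_0)$,
\[
(L(U-c\widehat U))_k\leq-\tfrac12(y-1)y^{k-1}e,\qquad k\geq2 .
\]
Set $w_k=e+\varepsilon(U_k-c\widehat U_k)$ with $0<\varepsilon c\leq1/2$. Then
replace $w_1$ by $(\alpha w_1)e$, which leaves $(Lw)_k$ unchanged for $k\geq2$.
The entries of $w_k$ are comparable to $y^k$, and (\ref{w}) holds for all small
$\delta>0$. The ratios in Step 2 differ from one by at most
$C(y-1+\varepsilon c)$, where $C$ depends only on the model. Choose first $y_0$,
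then $\varepsilon$, and then $\delta$. Now (\ref{dual}) proves the second
assertion. \epf

\noindent\textbf{Proof of Theorem \ref{T2}:} The difference
$\Delta(t)=\Psi_tS-\Psi_t\widetilde S$ satisfies $\Delta'=\Delta L(t)$ with the
admissible matrix
\[
L(t)=\int_0^1L[\Psi_t\widetilde S+x\Delta(t)]\,dx .
\]
In (\ref{fwd}), the terms $\lambda_0P_0$ and $P_{k+1}T^0\alpha$ are nonnegative
multiples of $\alpha$. By variation of constants, $P_k(t)$ is an element of
$\mathcal C$ plus $\sum_{j=1}^k\mu_{jk}(t)P_j(0)e^{Tt}$, where the $\mu_{jk}(t)$
are transition probabilities of a pure birth process. So the defect of $L(t)$ is
at most $C|e^{Tt}e|_\infty$. It is below $\varepsilon_0$ after a time $t_1$
which does not depend on $S$ or $\widetilde S$. We use Gronwall's inequality on
$[0,t_1]$ and Proposition \ref{P2} afterwards. This proves the inequality in
(i).

For (ii) take $\widetilde S=\pi$, which lies in $\Omega_{z,R}$ by Lemma
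\ref{L1}. On this invariant convex set, $\lambda_k\leq Ks_k\leq KRz^{1-k}$. So
the second part of Proposition \ref{P2} applies, with $k_0$ depending only on
$z$, $R$ and the model.

Finally, finitely supported states are dense in $\Omega$, and they converge to
$\pi$ by (ii). The inequality in (i) extends the convergence to all of $\Omega$.
\epf

\begin{Rem}
The quadratic inequalities in the proof under (A) were suggested by the Harnack
inequalities with a power due to F.-Y. Wang \cite{Wang}. Deducing (\ref{rob})
from a statement about ancient solutions is a compactness argument familiar from
parabolic equations. In contrast with \cite{BLP12,VH}, no order on $\Omega$ has
to be preserved by the flow.
\end{Rem}

\section{Accuracy for a finite number of servers}

In this section, we compare $\pi$ with the stationary state $X$ of the
$n$-server system. The passage from exponential stability to errors of order
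$1/n$ follows the idea of Ying \cite{Ying} and Gast \cite{Gast}. We give a
direct proof because the buffers are infinite. Let $\mu$ be the law of the queue
length and phase of one server under $\pi$.

\begin{The}\label{T3}
Let $d\geq2$ and $0<\lambda<1$, and assume (A) or (B). There is $C$ such that,
for all $n$,
\[
E\|X-\pi\|^2\leq C/n,\qquad\|EX-\pi\|\leq C/n .
\]
The stationary joint law of any $r\leq n$ servers is within $Cr^2/n$ of
$\mu^{\otimes r}$ in total variation. The expected sojourn time is
$\lambda^{-1}\sum_{k\geq1}\sigma_k+O(1/n)$.
\end{The}

\pf Choose $z>1$ with $z^2$ small, and $y\in(1,y_0]$ with $y^2<z$. Let
$\zeta=[V_z-R_z]^+$. A server with $k$ customers makes transitions at a bounded
rate, and each changes $V_z$ by at most $Cz^k/n$. Lemma \ref{L1} and the
inequality $([a+b]^+)^2\leq(a^+)^2+2a^+b+b^2$ give
\[
\mathcal G\zeta^2\leq-2c\zeta^2+CV_{z^2}/n .
\]
Hence $E\zeta(X)^2\leq C/n$. In particular $D_n=(E\|X-\pi\|_y^2)^{1/2}$ is
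finite.

By Theorem \ref{T2}, there is $t_*$ such that $\Psi_{t_*}$ at least halves the
$\|\cdot\|_y$-distance to $\pi$ on $\Omega_{z,R_z+1}$. Outside this set
$\zeta\geq1$, and Lemma \ref{L1} gives
$\|\Psi_{t_*}S-\pi\|_y\leq CV_z(S)\leq C'\zeta(S)$. So in all cases
\begin{equation}
\|\Psi_{t_*}S-\pi\|_y\leq\tfrac12\|S-\pi\|_y+C\zeta(S). \label{half}
\end{equation}

Run the chain in equilibrium, and write $X(t)=X(0)+\int_0^tF(X(x))dx+M(t)$ with
a martingale $M$. An entry of $X_k$ jumps by $1/n$, and only at transitions of
servers with at least $k-1$ customers. By Lemma \ref{L1},
$E|M_k(t)|_1^2\leq Cz^{-k}/n$ for $t\leq t_*$. Since $y^2<z$, Minkowski's
inequality gives $E\|M(t)\|_y^2\leq C/n$. By Gronwall's inequality,
\[
\|X(t_*)-\Psi_{t_*}X(0)\|_y\leq\|M(t_*)\|_y+C\int_0^{t_*}\|M(t)\|_y\,dt .
\]
With (\ref{half}) and stationarity, this yields $D_n\leq D_n/2+Cn^{-1/2}$. Thus
$D_n^2\leq C/n$.

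Stationarity also gives $EF(X)=0$. Each $F_k$ involves at most three levels and
has uniformly bounded second derivatives, so
\[
\|F(X)-(X-\pi)L[\pi]\|_y\leq C\|X-\pi\|_y^2 .
\]
Hence $\|(EX-\pi)L[\pi]\|_y\leq C/n$. The defect bound in the proof of Theorem
\ref{T2}, applied to the constant solution, shows that $L[\pi]$ has defect zero.
By Proposition \ref{P2}, $L[\pi]$ has the bounded inverse
$-\int_0^\infty e^{tL[\pi]}dt$ in the norm $\|\cdot\|_y$. Therefore
$\|EX-\pi\|_y\leq C/n$, and Little's law gives the sojourn time.

Let $\mu_n$ be the empirical law of the server states. By exchangeability, and
by comparing sampling with and without replacement, the law of $r$ servers is
within $r^2/n$ of $E\mu_n^{\otimes r}$. Taylor's formula on the segment from
$\mu$ to $\mu_n$ gives
\[
|E\mu_n^{\otimes r}-\mu^{\otimes r}|_1\leq r|E\mu_n-\mu|_1
+\tfrac12r^2E|\mu_n-\mu|_1^2 .
\]
Now $\mu_n-\mu$ is the image of $X-\pi$ under a linear map of norm at most $3$.
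So the right side is at most $Cr^2/n$. \epf

\section{Examples}

In this section, we check the conditions for some standard distributions.

\medskip
\noindent\textbf{Example one} (Two-Stage Erlang Distribution) Condition (A)
holds, so Theorems \ref{T2} and \ref{T3} apply for all $d\geq2$ and $\lambda<1$.
Here $u(x)=1-e^{-4x}$ and $J=K/(K+4)$, so (B) alone would require $\lambda d<4$.
For $d=2$, Theorem \ref{T1} gives
\[
4(1-\sigma_2^2)=(1-\lambda^2)(2+\lambda^2+\lambda\sigma_2)^2 .
\]
At $\lambda=0.9$, the stationary fraction of servers with at least two customers
therefore tends to $\sigma_2\approx0.669$. The formula of \cite{LLW} gives
$0.3645$.

\medskip
\noindent\textbf{Example two} (Three-Stage Erlang Distribution) Here
\[
u'(x)=6\sqrt3\,e^{-9x/2}\sin(3\sqrt3\,x/2),\qquad
\int_0^\infty e^{-sx}u'(x)\,dx=\frac{27}{s^2+9s+27}.
\]
The areas of successive arches of $u'$ decrease by the factor
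$\exp(-\sqrt3\,\pi)<0.0044$, and their signed sum is one. So
$\int[u']^-<1/200$. If $\lambda d\leq2$, then
\[
J\leq\int_0^\infty(1-e^{-2x})u'(x)\,dx+\int_0^\infty[u'(x)]^-dx
<\frac{22}{49}+\frac1{200}<\frac12 .
\]
Thus both theorems hold for $d=2$ at every load $\lambda<1$.

\medskip
\noindent\textbf{Example three} (PH Distributions of Any Order) Brown \cite{Br}
proved that a decreasing hazard rate implies a concave renewal function. For
such PH distributions, which include the hyper-exponential ones, $J=0$. Here our
theorems supply rates for the convergence proved in \cite{BLP12,VH}.
Furthermore, $u'(x)=\alpha Qe^{Qx}T^0$ decays exponentially, locally uniformly
over irreducible representations of mean one. So $\int[u']^+$ is continuous in
$(\alpha,T)$. Each representation with decreasing hazard rate thus has a
neighborhood in which (B) holds for all $d$ and all $\lambda<1$.

\section{Concluding remarks}

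We have shown that the doubly exponential fixed point describes the long-run
behavior of the supermarket model for every PH distribution of order two, every
$d\geq2$ and every load below one, and in any order under condition (B). We do
not prove convergence for all PH distributions. For instance, (B) fails for the
four-stage Erlang distribution with $d=2$ and $\lambda$ near one. The constants
come from a compactness argument and are not explicit. Conditions (A) and (B)
enter only through Proposition \ref{P1}, so Theorems \ref{T2} and \ref{T3}
extend to any other PH distribution for which that proposition can be verified.

\begin{thebibliography}{99}

\bibitem{AgR} P. Agarwal and K. Ramanan (2020). Invariant states of hydrodynamic
limits of randomized load balancing networks. arXiv:2008.08510.

\bibitem{AR} R. Aghajani and K. Ramanan (2019). The hydrodynamic limit of a
randomized load balancing network. \textit{Annals of Applied Probability}
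\textbf{29}. arXiv:1707.02005.

\bibitem{BLP10} M. Bramson, Y. Lu and B. Prabhakar (2010). Randomized load
balancing with general service time distributions. In \textit{Proceedings of ACM
SIGMETRICS}, pages 275--286.

\bibitem{BLP12} M. Bramson, Y. Lu and B. Prabhakar (2012). Asymptotic
independence of queues under randomized load balancing. \textit{Queueing
Systems} \textbf{71}, 247--292.

\bibitem{BLP13} M. Bramson, Y. Lu and B. Prabhakar (2013). Decay of tails at
equilibrium for FIFO join the shortest queue networks. \textit{Annals of Applied
Probability} \textbf{23}, 1841--1878.

\bibitem{Br} M. Brown (1980). Bounds, inequalities, and monotonicity properties
for some specialized renewal processes. \textit{Annals of Probability}
\textbf{8}, 227--240.

\bibitem{Gast} N. Gast (2017). Expected values estimated via mean-field
approximation are $1/N$-accurate. \textit{Proceedings of the ACM on Measurement
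and Analysis of Computing Systems} \textbf{1}.

\bibitem{GZ} P.W. Glynn and A. Zeevi (2008). Bounding stationary expectations of
Markov processes. In \textit{Markov Processes and Related Topics}, IMS
Collections \textbf{4}, pages 195--214.

\bibitem{LL} Q.-L. Li and J.C.S. Lui (2014). Block-structured supermarket
models. arXiv:1406.0285.

\bibitem{LLW} Q.-L. Li, J.C.S. Lui and Y. Wang (2011). A matrix-analytic
solution for randomized load balancing models with phase-type service times.
arXiv:1101.4306.

\bibitem{LGY} X. Liu, K. Gong and L. Ying (2020). Steady-state analysis of load
balancing with Coxian-2 distributed service times. arXiv:2005.09815.

\bibitem{LM} M.J. Luczak and C. McDiarmid (2007). Asymptotic distributions and
chaos for the supermarket model. \textit{Electronic Journal of Probability}
\textbf{12}, 75--99.

\bibitem{Mit} M. Mitzenmacher (2001). The power of two choices in randomized
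load balancing. \textit{IEEE Transactions on Parallel and Distributed Systems}
\textbf{12}, 1094--1104.

\bibitem{OC} C.A. O'Cinneide (1990). Characterization of phase-type
distributions. \textit{Stochastic Models} \textbf{6}, 1--57.

\bibitem{VH} B. Van Houdt (2019). Global attraction of ODE-based mean field
models with hyperexponential job sizes. arXiv:1811.05239.

\bibitem{VDK} N.D. Vvedenskaya, R.L. Dobrushin and F.I. Karpelevich (1996).
Queueing system with selection of the shortest of two queues: an asymptotic
approach. \textit{Problems of Information Transmission} \textbf{32}, 15--29.

\bibitem{Wang} F.-Y. Wang (1997). Logarithmic Sobolev inequalities on noncompact
Riemannian manifolds. \textit{Probability Theory and Related Fields}
\textbf{109}, 417--424.

\bibitem{Ying} L. Ying (2016). On the rate of convergence of the
power-of-two-choices to its mean-field limit. arXiv:1605.06581.

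\end{thebibliography}
\end{document}
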